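\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\cA{\mathcal A}
\def\EE{\mathcal E}
\def\GG{\mathcal G}
\def\HH{\mathcal H}
\def\II{\mathcal I}
\def\WW{\mathcal W}
\def\vt{\vartheta}
\def\e{\varepsilon}
\def\1{\mathbf 1}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Conditional large deviations at small scales]{Conditional strong large deviations at exponentially small scales: a local law and three entropy thresholds}
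\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S_n=\sum_{j=1}^nW_jZ_j$, where the $Z_j$ are i.i.d.\ with finitely many values, and the weights $W_j$ are i.i.d., independent of the $Z_j$, with a density and a third moment. Given the weights, $S_n$ is discrete. We find the exponential scales down to which it nevertheless obeys the local strong large deviation formula of a continuous variable. The formula holds in all intervals down to a scale set by a min-entropy, and in typical intervals down to a scale set by a Shannon entropy. For non-uniform $Z_j$ there follows a frozen phase with a different rate function, which ends when typical intervals become empty. The main tool is a local law that holds for an arbitrary joint distribution of the $Z_j$ and in all intervals at once. If the density of the weights is H\"older continuous in $L^1$, its error is that of independent points up to a power of $n$. In this case we also find the profile of the freezing transition and the Gaussian fluctuations of the rate function on both sides of it.
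\end{abstract}

\maketitle

\section{Introduction and Results}

Consider two independent sequences $(W_j)_{j\in\N}$ and $(Z_j)_{j\in\N}$ of i.i.d.\ real random variables. Write $\WW\equiv\sigma(W_j,j\in\N)$ and
\begin{equation}
S_n\equiv\sum_{j=1}^nW_jZ_j .
\end{equation}
Bovier and Mayer \cite{BM} proved a version of the theorem of Bahadur and Ranga Rao \cite{BR} for the law of $S_n$ given $\WW$. Under moment and smoothness conditions, almost surely and for all $a$ in an interval above the mean,
\begin{equation}\label{BMformula}
\P(S_n\geq an|\WW)=\frac{\exp(-nI_n(a))}{\vt_n\sigma_n\sqrt{2\pi n}}\,(1+o(1)).
\end{equation}
Here $I_n$, $\vt_n$ and $\sigma_n$ depend on the weights, and $I_n$ satisfies a functional central limit theorem. Equation \eqref{BMformula} has the form known from non-lattice sums, but it holds for lattice-valued $Z_j$ as well: continuous weights hide the discreteness of the $Z_j$. They cannot hide it at every scale. If $Z_1$ takes $m$ values, then the conditional law of $S_n$ consists of at most $m^n$ atoms. This paper determines where and how the discreteness reappears.

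We prove three theorems. The first is a \emph{local law}, which compares the mass of a very short interval with that of a longer one. The second gives the exponential scales at which the local version of \eqref{BMformula} breaks down, and the rate function that replaces $I_n$. The third contains finer asymptotics and a functional central limit theorem for this rate function.

\subsection{A local law}
The first of the following assumptions is in force throughout. The second is used only where it is mentioned.

\begin{assumption}\label{ass1}
$Z_1$ takes its values in a set $\cA\subset\R$ of $m$ points, $2\le m<\infty$, and $p(z)\equiv\P(Z_1=z)>0$ for $z\in\cA$. The weight $W_1$ has a density $\rho$, and $\E|W_1|^3<\infty$.
\end{assumption}

\begin{assumption}\label{ass2}
For some $\alpha\in(0,1)$, $\int|\rho(w+t)-\rho(w)|\,dw=O(|t|^\alpha)$ as $t\to0$.
\end{assumption}

For $z\in\cA^n$ put $S(z)\equiv\sum_jW_jz_j$. Let $\nu$ be \emph{any} non-random finite measure on $\cA^n$, and let $\mu$ be its image under $S$. If $\nu=p^{\otimes n}$, then $\mu$ is the conditional law of $S_n$. The total mass and the largest atom near $x\in\R$ are
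\begin{equation}
\bar\mu(x)\equiv\mu[x-3,x+3],\qquad \mu^*(x)\equiv\max\{\nu(z):|S(z)-x|\le3\},
\end{equation}
with $\max\emptyset\equiv0$.

\begin{theorem}\label{local}
There are a constant $C_0$ and numbers $1\le\Lambda_n=e^{o(n)}$, depending only on $\cA$ and $\rho$, such that the following holds for all large $n$ and every $\nu$. With probability at least $1-n^{-3}$, for all $x\in\R$ and all $0<\delta\le\eta\le1$,
\begin{multline}\label{locallaw}
\Big|\mu(x,x+\delta]-\frac\delta\eta\,\mu(x,x+\eta]\Big|\\
\le\Lambda_n\Big(\sqrt{\delta\,\bar\mu(x)\,\mu^*(x)}+\mu^*(x)\Big)+n^{C_0}\eta\,\delta\,\bar\mu(x).
\end{multline}
Under Assumption \ref{ass2} one can take $\Lambda_n=n^{C_0}$.
\end{theorem}

Section \ref{proof1} contains the proof.

\begin{remark}
One takes for $\eta$ a large negative power of $n$, which makes the last term harmless. The bracket bounds the order of the fluctuations that would occur in a \emph{single} interval if the points $S(z)$ near $x$ were placed independently and uniformly. Its second summand cannot be avoided, since an interval may contain the largest atom. Up to the factor $\Lambda_n$, the same bound thus holds in \emph{all} intervals, although $m^n$ points are generated from only $n$ random numbers. We have not tried to optimise $C_0$.
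\end{remark}

\subsection{Application to strong large deviations}
The tilting has to act both on the positions of the atoms and on their sizes. For $s\ge0$ and $t,\vt\in\R$ set
\begin{equation}
f(s,t)\equiv\log\sum_{z\in\cA}p(z)^se^{tz},\qquad
\Psi_n(s,\vt)\equiv\frac1n\sum_{j=1}^nf(s,\vt W_j),
\end{equation}
and $g(s,\vt)\equiv\E[f(s,\vt W_1)]$. Let
$J\equiv\big(\E[\min_{z\in\cA}W_1z],\E[\max_{z\in\cA}W_1z]\big)$. For $a\in J$ define
\begin{equation}
\tau_n(s,a)\equiv\inf_{\vt\in\R}\big(\Psi_n(s,\vt)-a\vt\big),\qquad
h_n\equiv\tau_n-s\tau_n',\qquad v_n^2\equiv\tau_n'' ,
\end{equation}
where primes denote derivatives in $s$. The minimiser is called $\vt_n(s,a)$, and $\sigma_n^2(s,a)$ is the value of $\partial_\vt^2\Psi_n$ there. When $\Psi_n$ is replaced by $g$ we obtain non-random functions, written $\tau,h,v,\vt$ and $\sigma$. The quantities in \eqref{BMformula} belong to $s=1$. In particular $I_n(a)=-\tau_n(1,a)$, and we put $I(a)\equiv-\tau(1,a)$.

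The probabilities to be studied, and the local version of \eqref{BMformula}, are
\begin{align}
P_n(a,\delta)&\equiv\P(an<S_n\le an+\delta\,|\,\WW),\\
Q_n(a,\delta)&\equiv\frac{\exp(-nI_n(a))}{\sigma_n(1,a)\sqrt{2\pi n}}\int_0^\delta e^{-\vt_n(1,a)t}\,dt .
\end{align}
We write $R_n\equiv P_n/Q_n$ for their ratio. The three thresholds are
\begin{equation}
H_\infty(a)\equiv\tau(1,a)-\lim_{s\to\infty}\frac{\tau(s,a)}s,\qquad
H_1(a)\equiv h(1,a),\qquad H_0(a)\equiv h(0,a).
\end{equation}
One should think of them as the R\'enyi entropies of order $\infty$, $1$ and $0$, per coordinate, of $(Z_1,\dots,Z_n)$ given $\WW$ and $S_n\approx an$. They are continuous on $J$ and satisfy $0<H_\infty\le H_1\le H_0$. They coincide if $p$ is uniform and are distinct otherwise (see Section \ref{proof2}). The rate function for intervals of length $e^{-cn}$ is
\begin{equation}\label{rate}
\II(a,c)\equiv\sup_{0<s\le1}\frac{c-\tau(s,a)}s,\qquad 0<c<H_0(a).
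\end{equation}
The supremum is attained at a unique point $s(a,c)$. If $c\le H_1(a)$, then $s(a,c)=1$ and $\II(a,c)=I(a)+c$. Otherwise $s(a,c)<1$ solves $h(s,a)=c$, and $\II(a,c)>I(a)+c$.

If $0\in\cA$, there is an atom at the origin which the weights do not move. We therefore call $a\in J$ \emph{admissible} if $a\neq0$ or $0\notin\cA$.

\begin{theorem}\label{main}
Let $K\subset J$ be a compact interval of positive length, let $a_0\in J$ be admissible, and let $\delta_n=e^{-cn}$ with $c>0$. Each of the following holds almost surely.
\begin{enumerate}[(i)]
\item If $c<\min_KH_\infty$, then
\begin{equation}
\sup_{a\in K}\ \sup_{\delta_n\le\delta\le1}|R_n(a,\delta)-1|\to0 .
\end{equation}
If $c>\min_KH_\infty$, then $\sup_{a\in K}R_n(a,\delta_n)\to\infty$.
\item If $c<\min_KH_1$, then $\liminf_n\inf_{a\in K}R_n(a,\delta_n)\ge1$. Moreover,
\begin{equation}
R_n(a_0,\delta_n)\to\begin{cases}1,& c<H_1(a_0),\\ 0,& c>H_1(a_0).\end{cases}
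\end{equation}
\item If $c<\min_KH_0$, then $P_n(a,\delta_n)\ge\exp(-n\II(a,c)-o(n))$ uniformly in $a\in K$. If $c<H_0(a_0)$, then
\begin{equation}
-\frac1n\log P_n(a_0,\delta_n)\to\II(a_0,c).
\end{equation}
If $c>H_0(a_0)$, then $P_n(a_0,\delta_n)=0$ for all large $n$.
\end{enumerate}
\end{theorem}

We prove this in Section \ref{proof2}.

\begin{remark}
Between $H_\infty$ and $H_1$ the light atoms still supply the predicted mass to every interval, while a few intervals receive a heavy atom in addition. Between $H_1$ and $H_0$ the atoms that carry most of the probability are too sparse to meet a typical interval. The mass of such an interval is then, on the exponential scale, that of its heaviest atom. This is the freezing mechanism of Derrida's random energy model \cite{D}.
\end{remark}

\begin{remark}
For \eqref{BMformula} it suffices that the law of $W_1$ has a suitable absolutely continuous component. We require a density, because atoms of $W_1$ would make exponentially many of the $S(z)$ coincide.
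\end{remark}

\subsection{Finer asymptotics and fluctuations of the rate function}
Let $\II_n(a,c)$ be the random rate function obtained by putting $\tau_n$ in place of $\tau$ in \eqref{rate}. Let $\pi_n(a)\equiv\mu^*(an)$ for $\nu=p^{\otimes n}$. This is the largest atom of the conditional law of $S_n$ near $an$. The standard normal distribution function is denoted by $\Phi$.

\begin{theorem}\label{fine}
Suppose that Assumption \ref{ass2} holds. Let $K\subset J$ be a compact interval, and let $D$ be a compact subset of $\{(a,c):a\in J,\ 0<c<H_0(a)\}$.
\begin{enumerate}[(i)]
\item Almost surely, $R_n(a,\delta)\to1$ uniformly over all $a\in K$ and $0<\delta\le1$ with
\begin{equation}
Q_n(a,\delta)\ge n^{2C_0+1}\pi_n(a).
\end{equation}
\item Let $p$ be non-uniform and $y\in\R$. Almost surely,
\begin{equation}
R_n\big(a,e^{-nh_n(1,a)-y\sqrt n}\big)\to\Phi\big(-y/v(1,a)\big)
\end{equation}
in Lebesgue measure on $K$.
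\item Almost surely,
\begin{equation}\label{logprec}
\log P_n(a,e^{-cn})\ge-n\II_n(a,c)-O(\log n)
\end{equation}
uniformly on $D$. For each fixed $(a,c)\in D$ with $a$ admissible, almost surely $\log P_n(a,e^{-cn})=-n\II_n(a,c)+O(\log n)$.
\item The field $\sqrt n(\II_n-\II)$ converges in distribution in $C(D)$ to the centred Gaussian field with covariance $\Cov(Y_{a,c},Y_{a',c'})$, where
\begin{equation}
Y_{a,c}\equiv\frac1sf\big(s,\vt(s,a)W_1\big),\qquad s=s(a,c).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Section \ref{proof3}. In (iv) we disregard the event, of vanishing probability, that $\II_n$ is not finite and continuous on $D$. We do not identify the $O(\log n)$ term in the frozen phase.

\subsection{Examples}
\begin{enumerate}
\item Every density of bounded variation satisfies Assumption \ref{ass2}. Uniform, Gaussian, exponential and log-normal weights are therefore covered by all three theorems.
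\item If $\E[W_1]=0$, then $\vt(s,0)=0$ and $\tau(s,0)=\log\sum_zp(z)^s$. The thresholds at $a=0$ are the classical entropies of $Z_1$:
\[
H_\infty=-\log\max_zp(z),\qquad H_1=-\sum_zp(z)\log p(z),\qquad H_0=\log m .
\]
\item If $p$ is uniform, all three thresholds equal $\log m-I(a)$. Under Assumption \ref{ass2}, Theorem \ref{fine}(i) says that $Q_n$ is asymptotically correct in every interval for which it predicts at least $n^{2C_0+1}$ atoms.
\item In the model of T-cell activation treated in \cite{BM}, $Z_1$ is binomial and $W_1$ is bounded and has a density. Theorem \ref{main} applies. As soon as the binomial law has at least two trials, it is non-uniform and all the phases occur.
\end{enumerate}

\subsection{Related results}
For uniform $Z_j=\pm1$, a single interval of the length of the mean spacing has been studied in the number partitioning problem. The points in it are asymptotically Poisson \cite{BCP,BK,BCMN} if the interval lies at distance $o(n^{3/4})$ from the origin, and with a non-random normalisation this fails at distance of order $n^{3/4}$ \cite{BCMN}. Concetti and Franchini \cite{CF1,CF2} reach distances of order $n$ for a random sample of the configurations, in intervals of length of order one. These results do not give uniform control of exponentially many short intervals.

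There are two earlier kinds of uniform statements on the line. Lueker \cite{L} showed that the subset sums of $n$ uniform weights approximate all points of a bounded interval with an exponentially small error. His exponent is not the sharp one. Tikhomirov \cite{T} and Jain, Sah and Sawhney \cite{JSS} proved upper bounds, of the right order of magnitude, for the concentration function of randomly weighted discrete sums down to exponentially small scales. Their exceptional events are much smaller than ours, as their work on random matrices requires. Theorem \ref{main}(i) gives instead a two-sided asymptotic formula, also in the large deviation region.

In finite groups, subset sums were studied by Erd\H os and R\'enyi \cite{ER} and by Erd\H os and Hall \cite{EH}; see Section \ref{groups}. For linear maps over finite fields, Dhar and Dvir \cite{DD} used Kakeya estimates to show that the image of an arbitrary large set is uniformly equidistributed. The role of entropy in making a hashed distribution uniform \emph{on average} is classical, and a Gaussian profile like that in Theorem \ref{fine}(ii) is known in that setting \cite{H}.

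Our proof adds one weight at a time, an idea found in \cite{ER,L,T}. Jaber, Kumar and Zuckerman \cite{JKZ} followed an exponential potential through a similar recursion to determine the maximal load of linear hashing over $\mathbb F_2$. We use the \emph{logarithm} of such a potential, which turns out to be subadditive in expectation along the tree of configurations. This is what allows $\nu$ to be arbitrary. A frequency cut-off replaces the invariance of Haar measure, and a stretched exponential accommodates more than two letters.

\section{Applications}

\subsection{Random subset sums}
The set $\{S(z):z\in\cA^n\}$ and the function $\tau_n(0,\cdot)$ do not depend on $p$.

\begin{corollary}\label{gaps}
Let Assumption \ref{ass2} hold and let $K\subset J$ be compact. Almost surely and uniformly in $a\in K$, the longest subinterval of $[an,an+1]$ that contains no point $S(z)$ has length $\exp(-n\tau_n(0,a)+O(\log n))$.

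If $\cA=\{0,1\}$ and $\E[W_1]=0$, there is a constant $C$ such that almost surely, for all large $n$, every $x\in[-1,1]$ lies within $n^C2^{-n}$ of a subset sum of $W_1,\dots,W_n$.
\end{corollary}

\begin{proof}
Take $p$ uniform. Then $\pi_n\le m^{-n}$, and $m^nQ_n(a,\delta)$ has order $\delta e^{n\tau_n(0,a)}/\sqrt n$. The latter changes by a bounded factor when $an$ moves by one. Theorem \ref{fine}(i), on a slightly larger interval than $K$, gives the upper bound. The lower bound holds because $[an,an+1]$ contains $O(e^{n\tau_n(0,a)})$ points, by \eqref{chernoff} below.

In the special case, $\tau_n(0,a)=\log2-I_n(a)$. The function $I_n$ has its minimum $0$ at $\frac1{2n}\sum_jW_j$ and a bounded second derivative near $0$. By the law of the iterated logarithm, $nI_n(a)=O(\log\log n)$ for $|an|\le1$.
\end{proof}

Thus $\log_2(1/\e)+O(\log\log(1/\e))$ weights suffice for accuracy $\e$ on all of $[-1,1]$. Counting shows that $\log_2(1/\e)$ are necessary, so this gives the sharp constant in Lueker's theorem.

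\subsection{Subset sums in finite groups}\label{groups}
For two letters and Haar distributed weights the method loses nothing. This case also shows the idea of Section \ref{proof1} in its simplest form.

\begin{proposition}\label{group}
Let $W_1,\dots,W_n$ be independent and uniform in a finite abelian group $G$. For an arbitrary $\Sigma\subset\{0,1\}^n$ put $\lambda\equiv|\Sigma|/|G|$ and $N(x)\equiv\#\{z\in\Sigma:S(z)=x\}$. Then
\begin{equation}
\E\Big[\max_{x\in G}|N(x)-\lambda|\Big]\le\sqrt{8\lambda\log|G|}+\tfrac13\log|G| .
\end{equation}
\end{proposition}

\begin{proof}
For $F:G\to\R$ let $\EE(F)\equiv\log\big(|G|^{-1}\sum_xe^{F(x)}\big)$. If $x$ and $W$ are independent and uniform, so are $x$ and $x-W$. Jensen's inequality gives
\[
\E\,\EE\big(F_0+F_1(\cdot-W)\big)\le\EE(F_0)+\EE(F_1).
\]
Split $\{0,1\}^n$ according to the last coordinate, condition on $W_1,\dots,W_{n-1}$, and use induction. For any functions $F_z$ this yields
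\[
\E\,\EE\Big(\sum_zF_z(\cdot-S(z))\Big)\le\sum_z\EE(F_z).
\]
Choose $F_z=\theta\1_{\{0\}}$ for $z\in\Sigma$ and $F_z=0$ otherwise. For every real $\theta$ we get
\[
\E\Big[\max_x\theta(N(x)-\lambda)\Big]\le\log|G|+\lambda(e^\theta-1-\theta).
\]
The last bracket is at most $\theta^2/2$ for $\theta<0$ and at most $\theta^2/(2-2\theta/3)$ for $0<\theta<3$. Optimise in both ranges and add the results.
\end{proof}

Take $\Sigma=\{0,1\}^n$ and let $n-\log_2|G|-\log_2\log|G|\to\infty$. Then, with probability tending to one, every element of $G$ has $(1+o(1))2^n/|G|$ representations. For such $n$, Erd\H os and R\'enyi \cite{ER} proved that every element has at least one representation. Erd\H os and Hall \cite{EH} obtained the asymptotic formula when $n/\log_2|G|$ exceeds $1$ by a multiple of $\log\log\log|G|/\log\log|G|$.

\subsection{Energy levels of spin glasses}
Consider a Hamiltonian $\sum_{j=1}^nW_j\varphi_j(\sigma)$ with $\varphi_j(\sigma)\in\cA$, and suppose that at most $d$ states $\sigma$ share the same vector $(\varphi_j(\sigma))_j$. The Sherrington--Kirkpatrick model and the Edwards--Anderson model on a connected graph have this form with $d=2$. Let $\nu$ count the states with a given vector, so that $\mu$ counts energy levels and $\mu^*\le d$. Under Assumption \ref{ass2}, apply Theorem \ref{local} with $\eta=n^{-C_0-B}$, for any $B>0$. With probability at least $1-n^{-3}$, every interval $(x,x+\delta]$ with $\delta\le\eta$ contains
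\[
\frac\delta\eta\,\mu(x,x+\eta]+O\Big(d\,n^{C_0}\big(\sqrt{\delta\bar\mu(x)}+1\big)+n^{-B}\delta\bar\mu(x)\Big)
\]
levels. Up to this error, the density of states at a polynomial resolution determines the level counts at all finer resolutions, throughout the spectrum. The theorem makes no statement about that coarse density itself.

\section{Proof of Theorem \ref{local}}\label{proof1}

In the three lemmas of this section, $C$ denotes constants that depend only on $\cA$. We first choose a potential. Put $\gamma\equiv1/(m-1)$ and
\begin{equation}
\phi(y)\equiv y^2\exp\big((1+y^2)^{\gamma/2}\big),\qquad \xi(y)\equiv\phi'(y)-ey .
\end{equation}
Then $y^2e^{|y|^\gamma}\le\phi(y)\le e\,y^2e^{|y|^\gamma}$. The small exponent $\gamma$ lets us bound the interaction of $m$ summands by that of pairs.

\begin{lemma}\label{elementary}
For all real $y_1,\dots,y_m$,
\begin{equation}\label{pairs}
\phi\Big(\sum_iy_i\Big)\le\sum_i\phi(y_i)+\sum_{i\ne j}\xi(y_i)y_j+C\sum_{i<j}\phi(y_i)\phi(y_j).
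\end{equation}
\end{lemma}

\begin{proof}
The function $\phi_0(y)\equiv\phi(y)-ey^2$ is smooth, even, and $O(y^4)$ at the origin. The first two derivatives of $(1+y^2)^{\gamma/2}$ are bounded. Hence
\begin{equation}\label{derivs}
|\phi_0^{(k)}(y)|\le C|y|^{4-k}e^{|y|^\gamma},\qquad k=0,1,2 .
\end{equation}
Order the variables so that $|y_1|\ge|y_2|\ge\dots\ge|y_m|$, and let $u\equiv\sum_{i\ge2}y_i$. Subtract the first two sums on the right of \eqref{pairs} from the left side. Since $\xi(y)=ey+\phi_0'(y)$, the quadratic terms cancel, and there remains
\begin{equation}\label{rest}
\big[\phi_0(y_1+u)-\phi_0(y_1)-\phi_0'(y_1)u\big]-\sum_{i\ge2}\phi_0(y_i)-\sum_{i\ge2}\phi_0'(y_i)\sum_{j\neq i}y_j .
\end{equation}
For $0\le t\le1$ we have $(1+(m-1)t)^\gamma\le1+t\le1+t^\gamma$. Therefore $(|y_1|+|u|)^\gamma\le|y_1|^\gamma+|y_2|^\gamma$. By Taylor's formula and \eqref{derivs}, each of the three terms in \eqref{rest} has modulus at most $Cy_1^2y_2^2e^{|y_1|^\gamma+|y_2|^\gamma}\le C\phi(y_1)\phi(y_2)$.
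\end{proof}

Let $U_1,U_2,\dots$ be i.i.d.\ with the Fej\'er density $(1-\cos u)/(\pi u^2)$. This density is less than $1$, its characteristic function is $(1-|t|)_+$, and $\P(|U_1|>u)\le 2/u$. For the next two lemmas fix $w\in\R^n$ and $\e\in(0,1]$, and put
\begin{equation}
\widetilde W_j\equiv w_j+\e U_j,\qquad \widetilde S(z)\equiv\sum_j\widetilde W_jz_j,\qquad T\equiv\frac1{\e d_0},
\end{equation}
where $d_0$ is the smallest distance between two points of $\cA$. Let $\HH$ be the space of real functions in $L^1(\R)\cap L^\infty(\R)$ whose Fourier transform vanishes on $[-T,T]$. It is invariant under translations. For $F\in\HH$ define
\begin{equation}
M(F)\equiv\int\phi(F(x))\,dx,\qquad \EE(F)\equiv\log\big(1+\kappa M(F)\big).
\end{equation}
Here $\kappa\equiv1+CT$, with the constant of Lemma \ref{elementary}.

\begin{lemma}\label{subadd}
For every non-random family $(F_z)_{z\in\cA^n}$ in $\HH$,
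\begin{equation}
\E\,\EE\Big(\sum_zF_z\big(\cdot-\widetilde S(z)\big)\Big)\le\sum_z\EE(F_z).
\end{equation}
\end{lemma}

\begin{proof}
Let $n=1$ and $F\equiv\sum_{z\in\cA}F_z(\cdot-z\widetilde W_1)$. Apply \eqref{pairs} to the summands of $F(x)$, integrate over $x$, and take expectations. In a term that involves two letters $z\neq z'$, a change of variables turns the arguments into $x$ and $x+V$, where $V\equiv(z-z')\widetilde W_1$.

The characteristic function of $V$ vanishes outside $[-T,T]$. The function $x\mapsto\E[F_{z'}(x+V)]$ therefore has Fourier transform zero, and
\[
\E\int\xi(F_z(x))F_{z'}(x+V)\,dx=0 .
\]
Fubini's theorem applies because $\xi(F_z)\in L^1$ and $F_{z'}$ is bounded. The density of $V$ is at most $T$, so
\[
\E\int\phi(F_z(x))\,\phi(F_{z'}(x+V))\,dx\le T\,M(F_z)M(F_{z'}).
\]
It follows that
\[
1+\kappa\,\E[M(F)]\le1+\kappa\sum_zM(F_z)+\kappa^2\sum_{z<z'}M(F_z)M(F_{z'})\le\prod_z\big(1+\kappa M(F_z)\big).
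\]
Jensen's inequality proves the claim for $n=1$. For general $n$, group the configurations by their last letter. Given $U_1,\dots,U_{n-1}$, the $m$ groups define fixed elements of $\HH$, shifted by multiples of $\widetilde W_n$. Apply the case $n=1$ to them, and then the induction hypothesis to each group.
\end{proof}

\begin{lemma}\label{perturbed}
Let $n\ge2$ and $q\ge1$. Let $\nu$ be a measure on $\cA^n$ with total mass $\bar\nu$ and largest atom $\nu^*$, and let $\widetilde\mu$ be its image under $\widetilde S$. Put $b(\delta)\equiv\sqrt{\delta\bar\nu\nu^*}+\nu^*$. With probability at least $1-1/q$, for all $x\in\R$ and $0<\delta\le\eta\le1$,
\begin{equation}\label{pertlaw}
\Big|\widetilde\mu(x,x+\delta]-\frac\delta\eta\,\widetilde\mu(x,x+\eta]\Big|\le(nq/\e)^C\,b(\delta)+C\e^{-2}\eta\,\delta\,\bar\nu .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\nu\neq0$. Fix a real Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-1,1]$. Let $\psi_T\equiv T\psi(T\cdot)$ and $r\equiv\widetilde\mu*\psi_T$. Then $|r|\le CT\bar\nu$ and $|r'|\le CT^2\bar\nu$. The function $k_\delta\equiv\1_{[-\delta,0)}-\1_{[-\delta,0)}*\psi_T$ belongs to $\HH$ and satisfies $|k_\delta|\le C$ and $\int k_\delta^2\le C\delta$. Moreover,
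\[
\Delta_\delta(x)\equiv\widetilde\mu(x,x+\delta]-\int_x^{x+\delta}r(y)\,dy=\sum_z\nu(z)\,k_\delta\big(x-\widetilde S(z)\big).
\]
Take $F_z\equiv\nu(z)k_\delta/b(\delta)$. Then $|F_z|\le C$, and so
\[
\sum_zM(F_z)\le C\delta\sum_z\frac{\nu(z)^2}{b(\delta)^2}\le C.
\]
Lemma \ref{subadd} gives $\E\,\EE(\Delta_\delta/b(\delta))\le C\kappa$.

Let $k_0\equiv mn$ and $\beta\equiv C\kappa(k_0+1)q$. Since $\EE\ge0$, Markov's inequality shows that, with probability at least $1-1/q$,
\[
M\big(\Delta_\delta/b(\delta)\big)\le e^\beta\qquad\text{for }\delta=1,2^{-1},\dots,2^{-k_0}.
\]
We work on this event. Put $\beta_1\equiv(\beta+2k_0)^{1/\gamma}$. The set of $x$ at which $|\Delta_\delta(x)|>\beta_1b(\delta)$ for one of these $\delta$ has Lebesgue measure at most
\[
(k_0+1)\,e^\beta/\phi(\beta_1)\le(k_0+1)e^{-2k_0}<2^{-k_0}.
\]
Hence some translate of the grid $2^{-k_0}\Z$ avoids this set.

An interval $(x,x+\delta]$ with endpoints on the grid and $\delta<2$ splits into at most $k_0+1$ grid intervals of the above lengths. For such an interval, $|\Delta_\delta(x)|\le(k_0+1)\beta_1b(\delta)$. An arbitrary interval of length $\delta\le1$ lies between two grid intervals, the inner one possibly empty, whose lengths differ from $\delta$ by at most $2^{1-k_0}$. Since $\bar\nu\le m^n\nu^*\le2^{k_0}\nu^*$, we have $2^{1-k_0}|r|\le CT\nu^*$ and $b(\delta+2^{1-k_0})\le3b(\delta)$. As $\widetilde\mu$ is positive, we conclude that
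\[
|\Delta_\delta(x)|\le(nq/\e)^C\,b(\delta)\qquad\text{for all }x\in\R,\ 0<\delta\le1 .
\]
Finally, $\frac\delta\eta b(\eta)\le b(\delta)$, and the averages of $r$ over $(x,x+\delta]$ and $(x,x+\eta]$ differ by at most $CT^2\bar\nu\eta$. This proves \eqref{pertlaw}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
Take $\e\equiv n^{-7}$ in general, and $\e\equiv n^{-7/\alpha}$ under Assumption \ref{ass2}. Let $W_1'$ have density $\rho$ and be independent of $U_1$. The total variation distance between the laws of $W_1$ and $W_1'+\e U_1$ is at most
\[
\omega_n\equiv\E\int|\rho(w-\e U_1)-\rho(w)|\,dw .
\]
Always $\omega_n\to0$. Under Assumption \ref{ass2}, $\omega_n=O(n^{-7})$, because $\E|U_1|^\alpha<\infty$. We can thus construct i.i.d.\ triples $(W_j,W_j',U_j)$, with $W'_j$ and $U_j$ independent, such that each index belongs to
\[
\Gamma_0\equiv\{j\le n:W_j\neq W_j'+\e U_j\}
\]
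with probability at most $\omega_n$. Put $k_n\equiv n\omega_n+n^{2/3}$ in general, and $k_n\equiv0$ under Assumption \ref{ass2}. With probability $1-O(n^{-4})$,
\begin{equation}\label{good}
|\Gamma_0|\le k_n,\qquad \sum_j|W_j'|\le n^5,\qquad \max_j|U_j|\le n^5 .
\end{equation}

Condition on a vector $W'$ that satisfies the second bound. For a set $\Gamma$ of at most $k_n$ indices, a word $\zeta\in\cA^\Gamma$ and an integer $i$, call the restriction of $\nu$ to
\[
\Big\{z:\ z|_\Gamma=\zeta,\ \sum_jW_j'z_j\in[i,i+1)\Big\}
\]
a \emph{piece}. The number of non-zero pieces is at most a non-random $N_n$, with $N_n=e^{o(n)}$ in general and $N_n=O(n^5)$ under Assumption \ref{ass2}. Apply Lemma \ref{perturbed} to each piece, with $w=W'$ and $q=n^4N_n$. With probability $1-O(n^{-4})$, \eqref{good} holds and all pieces satisfy \eqref{pertlaw}.

On this event, $\nu$ is the sum of the pieces with $\Gamma=\Gamma_0$. On each of them $S-\widetilde S$ is constant. Since \eqref{pertlaw} holds for all $x$, it also holds for the image of the piece under $S$. By \eqref{good} and the choice of $\e$, the support of this image has diameter at most $2$ for large $n$. The images that meet $(x,x+1]$ are therefore supported in $[x-3,x+3]$. The atoms of these pieces are at most $\mu^*(x)$, and their masses add up to at most $\bar\mu(x)$. Summing \eqref{pertlaw} over them gives \eqref{locallaw}, with $\Lambda_n=N_n(n^5N_n/\e)^C$ and with $C\e^{-2}$ in place of $n^{C_0}$. Both constants have the stated size.
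\end{proof}

\section{Proof of Theorem \ref{main}}\label{proof2}

From now on constants may depend on $p$, $\rho$ and the compact sets in which $s$, $a$ and $c$ vary. We write $L(z)\equiv\sum_j\log p(z_j)$, so that the atom at $S(z)$ has size $e^{L(z)}$.

We begin with the properties of $\tau$ used in the introduction. The Hessian of $(s,\vt)\mapsto f(s,\vt w)$ is the covariance matrix of $(\log p(Z),wZ)$, where $Z$ has the law proportional to $p(z)^se^{\vt wz}$. Hence $\partial^2_\vt g>0$. If $p$ is non-uniform, the Hessian of $g$ is positive definite, because a non-trivial combination $u\log p(z)+twz$ cannot be constant in $z$ for two values of $w$. By dominated convergence, $\partial_\vt g(s,\cdot)$ maps $\R$ onto $J$. So $\vt(s,a)$ is well defined, and at $(s,\vt(s,a))$,
\[
\tau'=\partial_sg,\qquad v^2=\partial_s^2g-\frac{(\partial_s\partial_\vt g)^2}{\partial_\vt^2g},\qquad h=g-s\,\partial_sg-\vt\,\partial_\vt g .
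\]
The last expression is the mean Shannon entropy of the tilted law, so $h>0$. Furthermore,
\begin{equation}\label{calculus}
h'=-sv^2,\qquad \frac d{ds}\,\frac{c-\tau}s=\frac{h-c}{s^2},
\end{equation}
where $v>0$ if $p$ is non-uniform and $v=0$ otherwise. This gives the description of $s(a,c)$. With $c=0$ it shows that $\tau/s$ decreases strictly in $s$. Its limit equals $\lim_{s\to\infty}\tau'\ge\tau'(1,a)$, and the inequalities between the thresholds follow. The limit is finite and concave in $a$, hence continuous. By Dini's theorem it is attained uniformly on $K$.

By the uniform strong law of large numbers, $\Psi_n$ and its first two derivatives converge locally uniformly to those of $g$, almost surely, and the third derivatives stay bounded. Consequently $\tau_n,\tau'_n,h_n,v_n,\vt_n$ and $\sigma_n$ converge uniformly on compact sets, $\tau_n$ and $\tau_n'$ are Lipschitz there uniformly in $n$, and \eqref{calculus} holds with the index $n$. The maximiser $s_n(a,c)$ in the definition of $\II_n$ converges to $s(a,c)$, uniformly on compact subsets of $\{0<c<H_0(a)\}$.

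Given $s$ and $a$, let $\widetilde\P$ be the product measure on $\cA^n$ defined by
\begin{equation}\label{tilt}
e^{sL(z)}=\widetilde\P(z)\exp\big(n\tau_n(s,a)-\vt_n(s,a)(S(z)-an)\big).
\end{equation}
Since $\widetilde\P$ has total mass one,
\begin{equation}\label{chernoff}
\sum_{z:\,|S(z)-an|\le3}e^{sL(z)}\le Ce^{n\tau_n(s,a)} .
\end{equation}

Intervals of polynomial length can be treated by Fourier inversion.

\begin{lemma}\label{poly}
Fix $B,s_1>0$. Almost surely, for large $n$, and uniformly in $s\in[0,s_1]$, $a\in K$, $n^{-B}\le\eta\le1$ and $y\in\R\cup\{\infty\}$,
\begin{multline}
\sum_ze^{sL(z)}\,\1\big\{an<S(z)\le an+\eta,\ L(z)\le n\tau_n'+yv_n\sqrt n\big\}\\
=\frac{e^{n\tau_n}}{\sigma_n\sqrt{2\pi n}}\int_0^\eta e^{-\vt_nt}dt\,\Big(\Phi(y)+O\Big(\frac{\log n}{\sqrt n}\Big)\Big).
\end{multline}
All functions are evaluated at $(s,a)$, and the implied constant does not depend on $B$. If $p$ is uniform, the claim is made only for $y=\infty$, that is, without the condition on $L$.
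\end{lemma}

\begin{proof}
Under $\widetilde\P$, the vector $(S-an,L-n\tau_n')$ is a sum of $n$ independent centred vectors, whose third absolute moments add up to $O(n)$. Let $\chi(t,u)$ be its characteristic function and $nq_n(t,u)$ its covariance form. If $p$ is uniform, take $u=0$ throughout. The forms $q_n$ converge to a positive definite limit. Apply \cite[Chapter V, Lemma 1]{P} to linear combinations of the two coordinates. This gives non-random $t_0,c_1>0$ such that
\begin{equation}\label{near}
\big|\chi(t,u)-e^{-nq_n(t,u)/2}\big|\le Cn(|t|+|u|)^3e^{-c_1n(t^2+u^2)},\qquad |t|,|u|\le t_0 .
\end{equation}

Next fix two letters $z\ne z'$ and a number $w_0$ with $\P(|W_1|\le w_0)>0$. When $|W_j|\le w_0$, the tilted probabilities of both letters are bounded below. Therefore
\[
|\chi(t,u)|\le\exp\Big(-c_2\sum_{j:\,|W_j|\le w_0}\Big[1-\cos\Big(t(z-z')W_j+u\log\frac{p(z)}{p(z')}\Big)\Big]\Big).
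\]
Because $W_1$ has a density,
\[
\sup_{|t|\ge t_0}\big|\E\big[e^{it(z-z')W_1};\,|W_1|\le w_0\big]\big|<\P(|W_1|\le w_0).
\]
Put $B'\equiv2B+3$. Hoeffding's inequality on a grid of mesh $1/n$ and the Borel--Cantelli lemma show that the empirical version of this expectation converges uniformly in $|t|\le n^{B'}$, almost surely. Hence
\begin{equation}\label{far}
|\chi(t,u)|\le e^{-c_3n},\qquad t_0\le|t|\le n^{B'} .
\end{equation}

Let $V\equiv n^{-B'}U$, with an independent Fej\'er variable $U$. By \eqref{near} and \eqref{far}, for $|x|\le2$ and $|u|\le t_0$,
\[
\frac1{2\pi}\int e^{-itx}\chi(t,u)\big(1-|t|n^{-B'}\big)_+dt=\frac{e^{-nv_n^2u^2/2}+O(n^{-1/2})}{\sigma_n\sqrt{2\pi n}} .
\]
For $u=0$ the left side is the density of $S+V-an$ at $x$. Dividing by it gives the characteristic function of $L-n\tau_n'$ conditioned on $S+V-an=x$. This function differs from $e^{-nv_n^2u^2/2}$ by $O(n^{-1/2})$. The difference is also $O(n|u|)$, because $|L|\le Cn$. By Esseen's inequality \cite[Chapter V, Theorem 2]{P}, the conditional probability of $\{L\le n\tau_n'+yv_n\sqrt n\}$ is $\Phi(y)+O(\log n/\sqrt n)$.

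It remains to use \eqref{tilt} and to remove $V$. The event $|V|>\eta/n$ has probability at most $2\eta n^{-2}$. Outside it, replacing $S$ by $S+V$ moves the endpoints of the interval by at most $\eta/n$ and changes $e^{-\vt_n(S-an)}$ by a factor $1+O(1/n)$. These errors are smaller than the one claimed.
\end{proof}

The local law carries this estimate to short intervals, provided that the atoms are light. For $\ell\in\Z$ let $P_n^\ell(a,\delta)$ be the contribution to $P_n(a,\delta)$ of the configurations with $L(z)\le\ell$. Apply Theorem \ref{local} to the measures $\nu(z)=e^{L(z)}\1\{L(z)\le\ell\}$. Only $O(n)$ of them are distinct, so almost surely all of them satisfy \eqref{locallaw} for large $n$. For $s\in[0,1]$ and $a\in K$ put
\begin{equation}\label{Xdef}
X\equiv\delta\,e^{(1-s)\ell+n\tau_n(s,a)},\qquad \pi^\ell\equiv\min\big(e^\ell,\pi_n(a)\big).
\end{equation}
Then $\delta\bar\mu(an)\le CX$ by \eqref{chernoff}, and $\mu^*(an)\le\pi^\ell$. For $\delta\le\eta\le1$ we obtain
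\begin{equation}\label{light}
\Big|P_n^\ell(a,\delta)-\frac\delta\eta P_n^\ell(a,\eta)\Big|\le C\Lambda_n\big(\sqrt{X\pi^\ell}+\pi^\ell\big)+Cn^{C_0}\eta X .
\end{equation}
This holds for all values of the parameters at once, so they may be chosen to depend on the weights.

\begin{lemma}\label{lightlemma}
Almost surely, uniformly over $a\in K$, $0<\delta\le1$ and $\ell\in\Z$ with $Q_n(a,\delta)\ge n\Lambda_n^2\pi^\ell$,
\begin{equation}
\frac{P_n^\ell(a,\delta)}{Q_n(a,\delta)}=\Phi\Big(\frac{\ell-n\tau_n'(1,a)}{v_n(1,a)\sqrt n}\Big)+o(1),
\end{equation}
if $p$ is non-uniform. For every $p$, $R_n(a,\delta)\to1$ uniformly over $a\in K$ and $0<\delta\le1$ with $Q_n(a,\delta)\ge n\Lambda_n^2\pi_n(a)$.
\end{lemma}

\begin{proof}
Take $s=1$ and $\eta=n^{-C_0-1}$. For $\delta\ge\eta$ the claim is contained in Lemma \ref{poly}. For $\delta<\eta$ we have $X\le C\sqrt n\,Q_n(a,\delta)$, so the right side of \eqref{light} is $O(n^{-1/4}Q_n(a,\delta))$. Now apply Lemma \ref{poly} to $P_n^\ell(a,\eta)$, and note that $\frac\delta\eta Q_n(a,\eta)=(1+O(\eta))Q_n(a,\delta)$. The last statement is the case $\ell=0$, in which there is no condition on $L$.
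\end{proof}

\begin{lemma}\label{lower}
Let $D$ be a compact subset of $\{(a,c):a\in J,\ 0<c<H_0(a)\}$. Almost surely, uniformly on $D$,
\[
\log P_n(a,e^{-cn})\ge-n\II(a,c)-o(n).
\]
Under Assumption \ref{ass2}, \eqref{logprec} holds.
\end{lemma}

\begin{proof}
If $p$ is uniform, then $\pi_n\le m^{-n}$ and $\II_n=I_n+c$ on $D$ for large $n$, and Lemma \ref{lightlemma} applies. Let $p$ be non-uniform and $\delta=e^{-cn}$. Fix $A\ge0$ and a small $\theta\ge0$, and put
\[
s\equiv s_n(a,c+\theta),\qquad \ell\equiv\lfloor n\tau_n'(s,a)-A\log n\rfloor .
\]
Then $s\ge s_0$ for a constant $s_0>0$, and $h_n(s,a)\ge c+\theta$. With $X$ as in \eqref{Xdef},
\begin{equation}\label{Xbounds}
X\ge e^\ell e^{\theta n}n^{s_0A},\qquad \log X\ge-n\II_n(a,c+\theta)-A\log n-1 .
\end{equation}
The first bound follows from $h_n=\tau_n-s\tau_n'$. The second is immediate if $s=1$. If $s<1$, it follows from the first, since then $\II_n(a,c+\theta)=-\tau_n'(s,a)$.

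Use Lemma \ref{poly} with two values of $y$ and subtract. For $\eta=n^{-B}$ and large $n$, the sum of $e^{sL(z)}$ over the configurations with $an<S(z)\le an+\eta$ and $\ell-A'\log n<L(z)\le\ell$ is at least $\eta\,e^{n\tau_n(s,a)}/n$. The constant $A'$ depends neither on $A$ nor on $B$. Consequently
\[
\frac\delta\eta P_n^\ell(a,\eta)\ge n^{-1-A'}X .
\]
Choose $B=C_0+A'+2$. By \eqref{Xbounds}, the right side of \eqref{light} is at most
\[
CX\big(\Lambda_ne^{-\theta n/2}n^{-s_0A/2}+n^{-2-A'}\big).
\]
This is $o(n^{-1-A'}X)$ whenever $\theta>0$. Under Assumption \ref{ass2} the same is true for $\theta=0$ and large $A$. In both cases $P_n(a,\delta)\ge\frac12n^{-1-A'}X$. The second bound in \eqref{Xbounds} now gives \eqref{logprec}. Letting $\theta\downarrow0$, it also gives the first claim.
\end{proof}

Upper bounds in a fixed interval come from a first moment estimate. Fix an admissible $a_0$. For $k\in\Z$ let $\Sigma_k\equiv\{z:k-1<L(z)\le k\}$. Only $O(n)$ of these sets are non-empty. Let $N_k$ be the number of $z\in\Sigma_k$ with $|S(z)-a_0n|\le3$. By \eqref{chernoff},
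\begin{equation}\label{shell}
N_k\le Ce^{n\tau_n(s,a_0)-sk},\qquad 0\le s\le2 .
\end{equation}

\begin{lemma}\label{fixed}
Almost surely, for large $n$, all $k$ and all $0<\delta\le1$,
\begin{equation}
\#\{z\in\Sigma_k:a_0n<S(z)\le a_0n+\delta\}\le n^8\delta N_k .
\end{equation}
\end{lemma}

\begin{proof}
Divide $\R$ into cells of length $n^{-2}$, and let $\rho_n$ be the average of $\rho$ over cells. Call $j$ \emph{regular} if $\rho(W_j)\le2\rho_n(W_j)$. An index is irregular with probability at most $2\int|\rho-\rho_n|\to0$. By Hoeffding's inequality there are almost surely only $o(n)$ irregular indices. By the Cauchy--Schwarz inequality, their contribution to $\sum_j|W_j|$ is $o(n)$. Since $a_0$ is admissible, for large $n$ every $z$ with $|S(z)-a_0n|\le1$ has $z_j\neq0$ at some regular $j$.

Let $\bar W_j$ be the left endpoint of the cell containing $W_j$, and let $\GG\equiv\sigma(\bar W_1,\dots,\bar W_n)$. If $z_j\neq0$, integration over $W_j$ gives
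\[
\P\big(a_0n<S(z)\le a_0n+\delta,\ j\text{ regular}\,\big|\,\GG\big)\le2n^2\delta/|z_j| .
\]
For large $n$, only those $z\in\Sigma_k$ with $|\sum_j\bar W_jz_j-a_0n|\le2$ can contribute. They form a $\GG$-measurable set with at most $N_k$ elements. Sum over this set and over $j$, and apply Markov's inequality given $\GG$. With probability at least $1-n^{-4}$, at most $Cn^7\delta N_k$ configurations in $\Sigma_k$ fall into the interval and have a non-zero letter at a regular index.

Take a union bound over $k$ and over $\delta=2^{-i}$, $0\le i\le2mn$, and use the Borel--Cantelli lemma. The other values of $\delta$ follow by monotonicity, because at $\delta=2^{-2mn}$ the bound is already less than one.
\end{proof}

A non-negative integer that is at most $x$ is also at most $x^{1/s}$, for $0<s\le1$. Lemma \ref{fixed} and \eqref{shell} therefore imply that, for all such $s$,
\begin{equation}\label{upper}
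P_n(a_0,\delta)\le\sum_ke^k\big(n^8\delta N_k\big)^{1/s}\le Cn\big(Cn^8\delta\,e^{n\tau_n(s,a_0)}\big)^{1/s}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
(i) By \eqref{chernoff}, $\pi_n(a)^s\le Ce^{n\tau_n(s,a)}$ for each fixed $s$. Letting $s\to\infty$ after $n\to\infty$ gives, uniformly on $K$,
\[
\pi_n(a)\le\exp\big(-n(I(a)+H_\infty(a))+o(n)\big).
\]
Also $Q_n(a,\delta)\ge\exp(-n(I(a)+c)-o(n))$ for $\delta\ge\delta_n$. The first claim follows from Lemma \ref{lightlemma}.

For the second, choose $a$ in the interior of $K$ with $H_\infty(a)<c$. Use Lemma \ref{poly} with $\eta=1$ and $y=\infty$. The sum has at most $m^n$ terms, so there is a $z$ with $an<S(z)\le an+1$ and
\[
\frac{L(z)}n\ge\frac{\tau(s,a)-\log m}s-o(1)\ge-I(a)-H_\infty(a)-\frac{\log m}s-o(1).
\]
The point $a_n\equiv(S(z)-\delta_n)/n$ lies in $K$ for large $n$, and $P_n(a_n,\delta_n)\ge e^{L(z)}$. If $s$ is large enough, $R_n(a_n,\delta_n)\to\infty$.

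(ii) If $c>H_1(a_0)$, then by \eqref{calculus} some $s<1$ satisfies $(c-\tau(s,a_0))/s>c+I(a_0)$. So $R_n(a_0,\delta_n)\to0$ by \eqref{upper}. For uniform $p$ the remaining claims are contained in (i). Let $p$ be non-uniform and $c<\min_KH_1$, and put $\ell\equiv\lfloor n\tau_n'(1,a)+n^{2/3}\rfloor$. Then $Q_n(a,\delta_n)\ge e^\ell\exp(n(H_1(a)-c)-o(n))$. Lemma \ref{lightlemma} gives
\[
P_n^\ell(a,\delta_n)=(1+o(1))\,Q_n(a,\delta_n)
\]
uniformly on $K$, which proves the uniform lower bound.

If $c<H_1(a_0)$, apply this to a small interval $K$ around $a_0$. To bound the heavier atoms, use Lemma \ref{fixed} and \eqref{shell} with $s=1+n^{-1/2}$. Taylor's formula gives
\[
P_n(a_0,\delta_n)-P_n^\ell(a_0,\delta_n)\le Cn^9\delta_n\,e^{n\tau_n(s,a_0)-(s-1)\ell}\le Cn^9\delta_n\,e^{-nI_n(a_0)-n^{1/6}},
\]
and this is $o(Q_n(a_0,\delta_n))$.

(iii) The lower bounds are in Lemma \ref{lower}. The matching upper bound is \eqref{upper} with $s=s(a_0,c)$. If $c>H_0(a_0)$, then \eqref{shell} with $s=0$ shows that $n^8\delta_nN_k<1$ for all $k$ when $n$ is large. By Lemma \ref{fixed} the interval is empty.
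\end{proof}

\section{Proof of Theorem \ref{fine}}\label{proof3}

\begin{proof}[Proof of Theorem \ref{fine}]
Part (i) is Lemma \ref{lightlemma} with $\Lambda_n=n^{C_0}$. The lower bound in (iii) is in Lemma \ref{lower}. The upper bound is \eqref{upper} with $s=s_n(a,c)$, which stays away from zero.

For (ii), write $\delta(a)\equiv e^{-nh_n(1,a)-y\sqrt n}$ and $Q(a)\equiv Q_n(a,\delta(a))$, and put
\[
\ell_0(a)\equiv n\tau_n'(1,a)-y\sqrt n,\qquad \ell_\pm(a)\equiv\lfloor\ell_0(a)\pm A\log n\rfloor,\qquad A\equiv2C_0+2 .
\]
Then $\delta(a)e^{n\tau_n(1,a)}=e^{\ell_0(a)}$, and $Q(a)$ has order $e^{\ell_0(a)}/\sqrt n$. By Lemma \ref{lightlemma}, the configurations with $L\le\ell_-(a)$ contribute
\[
Q(a)\big(\Phi(-y/v(1,a))+o(1)\big)
\]
to $P_n(a,\delta(a))$, uniformly on $K$. We show that the others are negligible for most $a$.

Cover $nK$ by unit intervals $[x_0,x_0+1]$, enlarging $K$ slightly where the lemmas are applied. While $an$ runs through one of them, $\delta(a)$ and $Q(a)$ change by bounded factors, and $\ell_\pm(a)$ change by bounded amounts. Below they are evaluated at $a=x_0/n$. By \eqref{chernoff}, at most $Cn^{-A}/\delta$ configurations with $S(z)\in(x_0,x_0+2]$ have $L>\ell_+-C$. So the set of points $an\in[x_0,x_0+1]$ whose interval contains one of them has measure $O(n^{-A})$.

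By Lemma \ref{poly}, the configurations with $S(z)\in(x_0,x_0+2]$ and $\ell_--C<L\le\ell_++C$ have total mass $O(\delta^{-1}Q\log n/\sqrt n)$. By Fubini's theorem, the integral of their contribution to $P_n(a,\delta(a))$ over $an\in[x_0,x_0+1]$ is $O(Q\log n/\sqrt n)$. Both estimates are uniform in $x_0$, and Markov's inequality proves (ii).

For (iv), let $X_n\equiv\sqrt n(\Psi_n-g)$. The functions $(s,\vt)\mapsto f(s,\vt W_1)$ are Lipschitz with the square integrable constant $C(1+|W_1|)$. Hence, on compact sets, $X_n$ converges in distribution to a continuous centred Gaussian field with the covariance of $f(s,\vt W_1)$; see \cite[Example 19.7]{vdV}. We have
\[
\II_n(a,c)=\sup_{0<s\le1,\ \vt\in\R}\frac{c+a\vt-\Psi_n(s,\vt)}s ,
\]
and the same formula with $g$ gives $\II(a,c)$. Denote the two maximisers by $(s_n,\vt_n)$ and $(s,\vt)$. Inserting each into the other problem yields
\[
-\frac{X_n(s,\vt)}s\le\sqrt n\big(\II_n(a,c)-\II(a,c)\big)\le-\frac{X_n(s_n,\vt_n)}{s_n}.
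\]
Almost surely $(s_n,\vt_n)\to(s,\vt)$ uniformly on $D$. The limit is continuous in $(a,c)$, and $s$ is bounded below. By the asymptotic equicontinuity of $X_n$, the difference between the two bounds tends to zero in probability, uniformly on $D$. This proves (iv).
\end{proof}

\end{document}
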